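# Polynomial approximations of smallest equivalent decision trees and diagrams are NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision tree or decision diagram may be far larger than the function it represents requires. We show that, unless P = NP, even extreme redundancy cannot be detected in polynomial time. For every $\varepsilon>0$, given a decision tree with $N$ nodes, it is NP-hard to tell whether some equivalent decision tree has at most $N^{\varepsilon}$ nodes or every equivalent read-once branching program has at least $N^{1-\varepsilon}$ nodes. In particular, it is NP-hard to find an equivalent tree whose size is any fixed polynomial in the minimum. This answers a question of Mehta and Raghavan. We also prove the same gap, $N^{\varepsilon}$ against $N^{1-\varepsilon}$, for the variable ordering problem of ordered binary decision diagrams. For all three representations, therefore, returning the input unchanged is essentially an optimal approximation algorithm.

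*Keywords:* Decision trees; Read-once branching programs; Variable ordering; Hardness of approximation

## 1. Introduction

Decision trees, ordered binary decision diagrams (OBDDs) and read-once branching programs (ROBPs) are standard representations of Boolean functions. Satisfiability testing, projection and counting all take time polynomial in the size of such a representation. That size depends heavily on the order in which the variables are examined, which leads to the following problem:

*Given a representation of size $N$, find an equivalent one whose size is close to the smallest possible size $m$.*

Mehta and Raghavan [17] observed that the method of Ehrenfeucht and Haussler [9] finds an equivalent decision tree of size $m^{O(\log m)}$ in quasi-polynomial time. They asked whether size $m^{O(1)}$ can be reached in polynomial time. Such a guarantee would suffice for most theoretical purposes, since every operation above would then run on the result in time polynomial in $m$. The same question for OBDDs asks whether a reasonably good variable order can be found whenever a very good one exists.

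We show that the answer is no for all three representations, unless P = NP. Indeed, no polynomial-time algorithm achieves size $m^{c}N^{1-\delta}$ for any constants $c$ and $\delta>0$. For decision trees this holds even if the output may be an arbitrary ROBP. We also show that quasi-polynomial time does not suffice to reach tree size $m^{(\log m)^{1/6}}$, unless NP has quasi-polynomial time algorithms. Thus the approximation noted in [17] can be improved at most in the power of the logarithm in its exponent. Table 1 compares these results with the strongest earlier ones that we know.

**Table 1.** Minimizing a given representation, assuming P ≠ NP

| | Decision trees | ROBPs | OBDDs |
|---|---|---|---|
| Exact minimization | NP-hard [24] | NP-hard [21] | NP-hard [6] |
| Ratios excluded earlier | Every constant [22] | Some constant $>1$ [21] | Every constant [20] |
| Ratios excluded here | $N^{1-\varepsilon}$ | $N^{1-\varepsilon}$ | $N^{1-\varepsilon}$ |
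| Output sizes excluded here | $m^c$, every $c$ | $m^c$, every $c$ | $m^c$, every $c$ |
| Ratio achieved trivially | $N$ | $N$ | $N$ |

The closest work on trees is that of Sieling [22] and of Koch, Strassle and Tan [14]; the latter also exclude superconstant ratios under stronger hypotheses. These proofs raise a constant gap to a power. They raise the optimum to the same power, and so exclude only ratios $m^{o(1)}$. Exact solvers for small trees are studied in [16].

There are also hardness results for fitting a tree to a labeled sample [2, 12], and Pitt and Warmuth [18] proved that the smallest automaton consistent with a sample cannot be approximated within any polynomial. A sample, however, leaves the function free on most assignments. Our reduction has to fix every value of the function and write down a tree for it. It must do so without knowing the NP witness on which the small tree depends.

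The proof for trees has three steps.

1. We construct a monotone circuit whose output either has a derivation with $K$ gates or needs $K^d$ gates, where $d$ is as large as we please. Codes were used for minimum-weight problems by Umans [23], hashing inside a monotone circuit by Marx [15], and self-composition by Alekhnovich et al. [3]. We combine these ideas with the folded Reed–Solomon codes of Guruswami and Rudra [11].
2. We turn the circuit into a promise problem with polynomially many valid assignments. It is a variant of the pebbling search problem [19], and we analyze it with a weighted adversary in the style of [5].
3. We turn many copies of the promise problem into one total function. A tournament, as in the sink function of [8], ensures that the promise needs checking in only one copy. Addresses ensure that a read-once program can forget nothing it has read. The aim resembles that of cheat sheets [1], but a cheat sheet certifies every copy, which would be too costly in tree size.

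The proof for OBDDs uses a similar tournament and starts from the hardness of approximating independent sets.

Section 2 gives definitions and standard facts. Section 3 treats decision trees and ROBPs. Section 4 treats OBDDs and draws a consequence for learning. Section 5 lists some open problems.

## 2. Preliminaries

We write $[K]$ for $\{1,\dots,K\}$ and take logarithms to base 2. A *branching program* is a rooted directed acyclic graph whose leaves are labeled 0 or 1. Each internal node is labeled with a variable and has one outgoing edge for each value of that variable. The *size* of the program is its number of nodes. We use three classes of programs.

1. *ROBPs*: no variable occurs twice on a path.
2. *Decision trees*: ROBPs whose graph is a tree. (Repeated queries in a tree can always be removed.)
3. *OBDDs*: ROBPs in which the variables on every path respect one fixed order. The smallest OBDD for a given function and order is called *reduced*. It can be computed in polynomial time from any other OBDD for that function and order [7].

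Suppose that an order is cut at some point, and that the assignments to the variables before the cut yield $t$ different subfunctions. Then every OBDD with this order has at least $t$ nodes.

A *monotone circuit* $C$ consists of input gates and of AND and OR gates with two children each. One gate is the output, and $|C|$ is the number of gates, inputs included. The *weight* of an input assignment is its number of ones.

A set $Z$ of gates is *closed* if it contains both children of each of its AND gates and at least one child of each of its OR gates. A *derivation* is a closed set containing the output, and $\operatorname{der}(C)$ is the least size of a derivation. Setting the inputs in a derivation to 1 makes $C$ accept. Conversely, the gates that evaluate to 1 on an accepted input form a derivation.

The first proposition is the root-counting argument of [11]. Let $n\ge2$ and $1\le s\le n$. Let $q$ be a prime with $n^3<q\le 2n^3$, and let $\omega$ generate $\mathbb F_q^*$. The *symbols* of a polynomial $w\in\mathbb F_q[X]$ are
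$$\sigma_t(w)=\bigl(w(t),w(\omega t),\dots,w(\omega^{s-1}t)\bigr)\in\mathbb F_q^s,\qquad t\in\mathbb F_q .$$
A set $Y\subseteq\mathbb F_q^s$ *covers* $w$ if it contains all symbols of $w$.

**Proposition 1.** *If $|Y|<n^s$, then $Y$ covers fewer than $q^s$ polynomials of degree less than $n$.*

**Proof.** There are $n^s$ monomials in $s$ variables with all individual degrees less than $n$. Hence some nonzero linear combination $Q$ of them vanishes on $Y$. If $Y$ covers $w$, then $Q(w(X),\dots,w(\omega^{s-1}X))$ vanishes on $\mathbb F_q$. Its degree is at most $s(n-1)^2<q$, so it is the zero polynomial.

Choose $\theta$ in the algebraic closure with $\theta^{q-1}=\omega$. Then $\theta^{q^j}=\omega^j\theta$, and so $w(\theta)^{q^j}=w(\omega^j\theta)$. Thus $w(\theta)$ is a root of $Q(T,T^q,\dots,T^{q^{s-1}})$. Since the individual degrees of $Q$ are less than $q$, this polynomial is nonzero and has degree less than $q^s$. Finally, $\theta$ has $q-1\ge n$ distinct conjugates, so $w(\theta)$ determines $w$. □

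The remaining two propositions are needed only in Section 4. We write $\alpha(G)$ for the independence number of a graph $G$.

**Proposition 2** (Håstad [13], Zuckerman [25]). *For every $0<\delta<1/2$, it is NP-hard to distinguish $n$-vertex graphs with $\alpha(G)\ge n^{1-\delta}$ from those with $\alpha(G)\le n^{\delta}$.*

**Proposition 3.** *A graph with $h$ vertices and independence number at most $a$ has at least $(h/M)^r$ cliques of size $r$, provided that $M=(a+1)^r\le h$.*

**Proof.** By the Erdős–Szekeres bound on Ramsey numbers, every set of $M$ vertices contains an $r$-clique. Double counting gives at least $\binom hr/\binom Mr\ge(h/M)^r$ cliques. □

## 3. Finding a small equivalent decision tree

We reduce from satisfiability. Throughout this section $\varphi$ is a 3-CNF formula with $n$ variables and at least one clause. By adding dummy variables, we may assume that it has at most $n$ clauses and that $n$ exceeds a suitable absolute constant.

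**Lemma 1.** *There is an absolute integer constant $\gamma$ with the following property. Given $\varphi$ and $1\le s\le n$, one can construct in time $n^{O(s)}$ a monotone circuit with at most $n^{\gamma s}$ gates such that:*

- *if $\varphi$ is satisfiable, the circuit accepts an input of weight at most $n^{\gamma}$;*
- *otherwise it accepts no input of weight less than $n^s$.*

**Proof.** Take $q$ as in Proposition 1. The circuit has an input $u_y$ for each $y\in\mathbb F_q^s$, so an input assignment is a set $Y\subseteq\mathbb F_q^s$. Associate with a binary string $w=w_1\cdots w_i$, $0\le i\le n$, the polynomial $\sum_j w_jX^{j-1}$ and the integer $\sum_j w_j2^{j-1}$. Call $w$ a *candidate* if $Y$ covers all its proper prefixes. The circuit builds the candidates one bit at a time and files them by their residues modulo a prime.

For each of the first $2n^2q^{2s}$ primes $p$ we introduce the following gates. Here $\rho$ is a residue modulo $p$, $D$ is a clause, $t\in\mathbb F_q$ and $y\in\mathbb F_q^s$. Let $E_0(\rho,t,y)$ be the constant 1 if $\rho=0$ and $y=0$, and the constant 0 otherwise. Let $H_0(\rho,D)=0$. Writing $\rho_e=\rho-e2^{i-1}\bmod p$, put
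$$A_i(\rho)=\bigwedge_t\bigvee_y\bigl(E_i(\rho,t,y)\wedge u_y\bigr),$$
$$E_i(\rho,t,y)=\bigvee_{e\in\{0,1\}}\Bigl(A_{i-1}(\rho_e)\wedge E_{i-1}\bigl(\rho_e,t,y-e\,\sigma_t(X^{i-1})\bigr)\Bigr),$$
$$H_i(\rho,D)=\bigvee_{e\in\{0,1\}}\Bigl(A_{i-1}(\rho_e)\wedge\bigl(H_{i-1}(\rho_e,D)\vee[\,w_i=e\text{ satisfies }D\,]\bigr)\Bigr).$$
The bracket is a constant. The output is
$$\Bigl(\bigwedge_p\bigvee_\rho\bigwedge_D H_n(\rho,D)\Bigr)\vee\bigwedge_y u_y .$$
This function rejects the empty set and accepts the full set, so constants can be eliminated from the circuit. After conversion to fan-in two there are $n^{O(s)}$ gates.

Suppose that $w$ satisfies $\varphi$. Let $Y$ consist of the at most $nq\le2n^4$ symbols of its proper prefixes. Fix any $p$, let $w'$ be the prefix of length $i$, and let $\rho$ be its residue. Induction on $i$ shows that $E_i(\rho,t,\sigma_t(w'))=1$ for all $t$, that $A_i(\rho)=1$ if $i<n$, and that $H_i(\rho,D)=1$ whenever $w'$ satisfies $D$. Hence $Y$ is accepted.

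Conversely, suppose that an accepted set $Y$ has $|Y|<n^s$. By Proposition 1 there are at most $2q^s$ candidates of each length. The difference of two distinct candidates of equal length has fewer than $n$ prime divisors. Therefore one of our primes $p$ gives distinct residues to any two candidates of equal length. Fix this $p$.

We claim that all gates with indices $i,\rho$ are 0 if no candidate of length $i$ has residue $\rho$, and that otherwise, for the unique such candidate $w$:

- $E_i(\rho,t,y)=1$ exactly when $y=\sigma_t(w)$;
- $H_i(\rho,D)=1$ exactly when $w$ makes a literal of $D$ true;
- $A_i(\rho)=1$ exactly when $Y$ covers $w$.

This is clear for $i=0$. If it holds for $i-1$, then $A_{i-1}(\rho_e)=1$ exactly when a candidate of length $i$ and residue $\rho$ ends in $e$. The statements about $E_i$ and $H_i$ follow, and the statement about $A_i$ follows from the one about $E_i$.

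Since $Y$ is not the full set, some $\rho$ has $H_n(\rho,D)=1$ for every $D$. The corresponding candidate satisfies $\varphi$. □

Lemma 1 charges only for inputs. Composition lets us charge for all gates.

**Lemma 2.** *Given $\varphi$ and a positive integer $d\le n/(2\gamma)$, put $K=n^{4\gamma^2d}$. One can construct in time $K^{O(d)}$ a monotone circuit $C$ with $|C|\le K^{\gamma d}$ such that $\operatorname{der}(C)\le K$ if $\varphi$ is satisfiable, and $\operatorname{der}(C)\ge K^d$ otherwise.*

**Proof.** Let $C_1$ be the circuit of Lemma 1 for $s=2\gamma d$. Obtain $C_{j+1}$ from $C_1$ by replacing each input with its own copy of $C_j$, and take $C=C_s$. Then $|C|\le n^{\gamma s^2}=K^{\gamma d}$.

If $\varphi$ is satisfiable, then $\operatorname{der}(C_1)\le n^{\gamma s}$ and $\operatorname{der}(C_{j+1})\le n^{\gamma s}+n^{\gamma}\operatorname{der}(C_j)$. Hence $\operatorname{der}(C)\le n^{2\gamma s}=K$.

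Otherwise $\operatorname{der}(C_1)\ge n^s$, and every derivation of $C_{j+1}$ contains derivations of at least $n^s$ disjoint copies of $C_j$. Hence $\operatorname{der}(C)\ge n^{s^2}=K^d$. □

Now fix an integer $r\ge2$ with $2\gamma(r^2+r+1)\le n$. Apply Lemma 2 with $d=r^2+r+1$, and put $b=K^r$. If $\varphi$ is unsatisfiable, then $\operatorname{der}(C)>b^{r+1}$. Add to $C$ a further $b$ input gates, called *spares*, which feed no other gate.

We define a promise problem on the variables $x(g,c,j)$, where $g$ is a gate and $c,j\in[K]$. The variable $x(g,c,j)$ has *color* $c$, and the $K$ variables with the same $g$ and $c$ form a *block*. Consider an assignment in which each gate has at most one variable equal to 1. A gate with such a variable is *lit* and takes the color of that variable. A lit gate is *exposed* if it is an input, an AND gate with no lit child, or an OR gate with an unlit child. The assignment is *valid with color $c$* if:

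1. the output and at least one spare are lit;
2. at most $3r+3$ gates are lit;
3. every exposed gate has color $c$.

A lit spare is exposed, so a valid assignment has exactly one color. A *guide* is a list of variables such that, in every valid assignment, some listed variable is 1 and the first such variable has the color of the assignment.

**Lemma 3.** *The $K^{r+2}$ variables of the spares form a guide. If $\varphi$ is satisfiable, there is also a guide of length at most $K^3$.*

**Proof.** The first statement is immediate. For the second, take a derivation with at most $K$ gates, order it so that children precede parents, and list the variables of its gates in that order. One of these gates, the output, is lit. The first lit gate is exposed, because the children that closure requires come earlier and are unlit. □

If $\varphi$ is unsatisfiable, no adaptive method finds the color cheaply. We show this with the randomized adversary of Fig. 1, which need not be efficient. It keeps a closed set $Z$ of gates that it has decided to leave unlit, and a set $L$ of gates that it has shown to be lit.

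After giving the answer on which it *resigns*, the adversary fixes a valid assignment consistent with all its answers and follows that assignment from then on. All ties are broken by fixed rules, so its state is determined by the queries and answers so far.

```
ANSWER(x(g,c,j))                 (initially Z = L = ∅ and e = 0)
01. if g ∈ Z ∪ L then return 0;
02. if some closed Z' ⊇ Z ∪ {g} has |Z' \ Z| ≤ b^(r−|L|) then
03.     with probability 1/(b−e): resign and return 1;
04.     Z ← a smallest such Z';  e ← e+1;  return 0;
05. u ← the number of variables of block (g,c) not answered before;
06. with probability 1−1/u: return 0;
07. L ← L ∪ {g};  if |L| = r then resign;
08. return 1.
```

*Fig. 1. The adversary ANSWER.*

**Lemma 4.** *Let $\varphi$ be unsatisfiable. For any sequence of queries to distinct variables:*

(a) *until it resigns, the adversary's answers are consistent with a valid assignment of every color, and when it resigns they are consistent with some valid assignment;*

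(b) *every answer given has conditional probability at least $1/b$;*

(c) *if the adversary has resigned, the product of the conditional probabilities of its answers is at most $1/b$.*

**Proof.** Line 04 is executed at most $b-1$ times. We first show that, up to and including resignation,
$$Z\cup\{g\}\text{ is not closed if }g\in L\text{ or }g\text{ is the output.}\tag{1}$$
For the output this holds because $|Z|+1\le(b-1)b^r+1<\operatorname{der}(C)$. Suppose that $g$ entered $L$ when $L$ had $i$ elements and $Z$ was equal to $Z_0$. The test in line 02 failed at that moment. Since then $Z$ has gained at most $(b-1)b^{r-i-1}\le b^{r-i}-1$ gates. Thus $Z\cup\{g\}$ has at most $b^{r-i}$ gates outside $Z_0$, and cannot be closed. This proves (1).

As $Z$ is closed, (1) shows that neither the output nor a member of $L$ lies in $Z$. It also shows that each member of $L$ is an AND gate with a child outside $Z$, or an OR gate with both children outside $Z$. Each execution of line 04 adds at most one spare, so some spare lies outside $Z\cup L$.

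Suppose that the adversary has not resigned in line 03. For a gate outside $Z\cup L$, all answers so far were zeros from line 06. That line never returns 0 for the last variable of a block, so the gate can still be lit in any color.

Given a color $c$, keep the members of $L$ lit as answered. Light in color $c$ the output, one spare outside $Z$, and all children outside $Z$ of members of $L$, except for those gates that are already in $L$. Set every other variable to 0. At most $3r+2$ gates are lit, and no member of $L$ is exposed. The assignment is therefore valid with color $c$.

If the adversary resigns in line 03 on $x(g,c,j)$, use this construction for the color $c$ and the preceding answers, and light $g$ through the queried variable. This proves (a).

Every nonzero probability in Fig. 1 is at least $1/b$, and answers after resignation are deterministic. This proves (b).

For (c), suppose first that the adversary resigns in line 03. The probabilities of the answers given in lines 03 and 04 then telescope to $1/b$. Otherwise $|L|=r$. For each $g\in L$, consider the block in which the answer 1 was given. All queries to that block up to this answer reached line 05, and their probabilities telescope to $1/K$. The $r$ blocks contribute $K^{-r}=1/b$. □

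We can now define the total function. Take $k$ copies $x^1,\dots,x^k$ of the variables of the promise problem; $k$ is fixed below. A *player* is a pair $o=(i,c)\in[k]\times[K]$. For every two players there is a *match* variable, whose value says which of them beats the other. A player who beats all others is a *champion*. There is at most one champion.

Every player also has $\lambda$ *address* variables. Their value names a variable of the whole construction, through a fixed surjection, and $\lambda$ is the least length for which this is possible. The *variables of a player* are its matches and its address variables. For $o=(i,c)$ put
$$f_o=[\,o\text{ is a champion}\,]\wedge[\,x^i\text{ is valid with color }c\,]\wedge[\,\text{the variable addressed by }o\text{ is }1\,],$$
and let $f=\bigvee_o f_o$.

One copy has $\nu=K^{O(r^2)}$ variables and at most $(\nu+1)^{3r+3}$ valid assignments. Validity with color $c$ can be tested by reading the variables in order and stopping when no valid extension remains. This gives a tree with $K^{O(r^3)}$ leaves. As long as $k\le K$, the other two conditions have trees with at most $kK$ and $2^{\lambda+1}=K^{O(r^2)}$ leaves.

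Hence there is an absolute integer constant $\gamma'\ge1$ such that each $f_o$ has an explicit tree with at most $K^{\gamma'r^3}$ leaves, and such that $f$ has at most $K^{\gamma'r^3}$ variables. We fix $k=\gamma'r^3$. Since $r^2\le n$, $K\ge n^{28}$ and $n$ is large,
$$4k\log b\le K.\tag{2}$$
In particular $k\le K$.

**Lemma 5.** *From a guide of length $\ell$ one can construct a decision tree for $f$ with at least $(\ell+1)^k$ and at most $(2K(\ell+1))^k$ nodes, in time polynomial in the latter bound.*

**Proof.** In each copy in turn, read the guide until a 1 appears or the guide ends. There are $(\ell+1)^k$ outcomes. If a 1 of color $c$ is found in copy $i$, call $(i,c)$ a contender. By the definition of a guide, $f_o=0$ on this branch for every player $o$ who is not a contender. This holds whether or not the copies are valid.

If there is no contender, output 0. Otherwise at most $k-1$ matches eliminate all contenders but one, say $o$. On the resulting branch $f=f_o$. Attach the tree for $f_o$, omitting queries whose answers are already known. The whole tree has at most $(\ell+1)^k2^{k-1}K^k$ leaves. □

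**Lemma 6.** *If $\varphi$ is unsatisfiable, every ROBP for $f$ has at least $b^{k-1}$ internal nodes.*

**Proof.** Run the program, answering queries to $x^1,\dots,x^k$ by $k$ independent adversaries and all other queries by fair coins. Stop as soon as the probability of the path followed is at most $b^{-(k-1)}$.

By Lemma 4(b), the path has probability greater than $b^{-k}$ at every moment up to and including the stop. So, by Lemma 4(c), some adversary has not resigned. Moreover, fewer than $k\log b$ coins have been tossed. Say that a path *touches* a player if it queries a variable of that player. By (2), the path touches fewer than $K/2$ players.

The run cannot reach a leaf at or before the stop. To see this, take a copy $i$ whose adversary has not resigned, and an untouched player $(i,c)$. By Lemma 4(a), the answers extend to an assignment in which $x^i$ is valid with color $c$ and this player is a champion. Its address is still free, and may name either a 1 or a 0 of $x^i$. So the value of $f$ is not yet determined.

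The probabilities of the stopped paths therefore sum to 1, and there are at least $b^{k-1}$ such paths. It remains to show that they end at distinct nodes.

Suppose that two of them, $\tau$ and $\tau'$, end at the same node. Neither is a prefix of the other, so they diverge at some variable $v$. Name them so that $\tau$ sets $v=1$ and $\tau'$ sets $v=0$. Take a copy $i$ whose adversary has not resigned along $\tau$, and a player $o=(i,c)$ touched by neither path. Extend $\tau$ to an assignment $a$ in which $x^i$ is valid with color $c$, and in which $o$ is a champion and addresses $v$. Then $f(a)=1$.

Obtain $a'$ by overwriting $a$ with the answers of $\tau'$. Both assignments reach the common node. No variable of $\tau'$ is queried below that node, because the program is read-once. Hence the program also accepts $a'$. But in $a'$ the player $o$ is still the unique champion and still addresses $v$, which is now 0. So $f(a')=0$, a contradiction. □

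**Theorem 1.** *For every $0<\varepsilon<1/2$, given a decision tree $T$ with $N$ nodes, it is NP-hard to distinguish the following cases:*

- *some decision tree equivalent to $T$ has at most $N^{\varepsilon}$ nodes;*
- *every ROBP equivalent to $T$ has at least $N^{1-\varepsilon}$ nodes.*

**Proof.** Let $T$ be the tree that Lemma 5 builds from the guide formed by the spares. Then
$$K^{rk}\le N\le K^{(r+4)k},$$
and $T$ is constructed in time $n^{O(r^6)}$.

If $\varphi$ is satisfiable, Lemmas 3 and 5 give an equivalent tree with at most $K^{5k}\le N^{5/r}$ nodes. Otherwise, by Lemma 6 and $k\ge r$, every equivalent ROBP has at least
$$K^{r(k-1)}\ge K^{(r-1)k}\ge N^{1-5/r}$$
nodes. Take $r=\lceil5/\varepsilon\rceil$. □

The construction also allows $r$ to grow with $n$.

**Theorem 2.** *Suppose that a quasi-polynomial time algorithm, given a decision tree whose smallest equivalent tree has $m$ nodes, always finds an equivalent ROBP with at most $m^{(\log m)^{1/6}}$ nodes. Then $\mathrm{NP}\subseteq\mathrm{DTIME}\bigl(2^{(\log n)^{O(1)}}\bigr)$.*

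**Proof.** Construct $T$ as above with $r=\lceil\log^2n\rceil$, and run the algorithm on it. This takes time quasi-polynomial in $n$. If $\varphi$ is satisfiable, then
$$\log m\le5k\log K=O(r^5\log n)=O(r^{11/2}).$$
For large $n$ we thus have $(\log m)^{1/6}<(r-1)/5$, and the output has fewer than $K^{(r-1)k}$ nodes. If $\varphi$ is unsatisfiable, the output has at least that many. □

## 4. Finding a good variable order

The small trees of Section 3 need not respect a variable order, so OBDDs require a separate construction. We keep the tournament, but replace the promise problem and let an address select a test instead of a variable.

Fix $r\ge3$, and put $k=6r+8$ and $\delta=1/(4r^2)$. In this section implicit constants may depend on $r$. Let $G$ be a graph with a large number $n$ of vertices, and let $K=2\lfloor\sqrt n/2\rfloor$.

A *cell* is a pair $(c,v)$, where $c\in[K]$ and $v$ is a vertex. The cells with first coordinate $c$ form *row* $c$. Two distinct cells *clash* if their vertices are equal or adjacent. A *pattern* is a union of at most two rows and a set of at most $r$ pairwise clashing cells. We identify patterns with their characteristic vectors. The set $P$ of patterns has size $O(K^{3r+2})$.

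Take $k$ vectors $x^1,\dots,x^k$ of variables indexed by the cells. Players, matches, champions and the variables of a player are as in Section 3. The player $(i,c)$ is *eligible* if $x^i\in P$ and row $c$ of $x^i$ consists of ones. The *parity* of a player is the sum modulo 2 of its variables. Through a fixed surjection, an address now selects one of the following tests:

1. "$x^j=p$", for some $j\in[k]$ and $p\in P$;
2. "$o'$ is eligible and has parity 1", for some player $o'$.

The least sufficient address length $\lambda$ satisfies $2^\lambda=O(K^{3r+2})$. Let $F$ be the function that is 1 exactly when there is an eligible champion whose selected test succeeds. It has $O(K^3)$ variables.

**Lemma 7.** *Let $S$ contain exactly one cell of each row, and suppose that the patterns have $\ell$ different restrictions to $S$. Then $F$ has an OBDD with at most $(\ell K)^k$ nodes whose order begins with the cells of $S$ in all $k$ copies. Given $S$, it can be constructed in polynomial time.*

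**Proof.** We read the variables in four phases.

First read the cells of $S$ in every copy. For each copy, store the values read, or a failure mark if they extend to no pattern. This takes at most $(\ell+1)^k$ states. Call $(i,c)$ a contender if copy $i$ has not failed and its cell of $S$ in row $c$ is 1. Every eligible player is a contender, and there are at most $(r+2)k$ contenders.

Next read the matches. For each contender store its running parity and whether it is unbeaten. At the end of this phase at most one contender is unbeaten. If there is none, reject.

Then read all address variables. Store the address of the champion, and continue to update the parities of the contenders.

Finally read the remaining cells, one copy at a time. Store the values read in the current copy, or a failure mark; this takes at most $|P|+1$ states. Two more bits record whether the champion is eligible and whether its test succeeds. A test of the second kind fails unless $o'$ is a contender, and in that case the parity of $o'$ is known.

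Each level has at most $(\ell+1)^k\,4^{(r+2)k+1}\,2^\lambda(|P|+1)$ states. The size is therefore $O(\ell^kK^{6r+7})$, which is at most $(\ell K)^k$ for large $n$. □

Now consider an arbitrary variable order. In copy $i$, take the earliest cell of each row, and let $B_i$ consist of the earliest $K/2$ of these cells.

**Lemma 8.** *Suppose that each $B_i$ contains at least $t$ sets of $r$ pairwise clashing cells. Then every OBDD for $F$ with this order has at least $\min\{t^{k-1},2^{K/4-1}\}$ nodes.*

**Proof.** Cut the order just after the last variable of $B_1\cup\dots\cup B_k$, and let this variable belong to copy $i$. Exactly $K/2$ rows of copy $i$ lie entirely after the cut. Let $\Omega$ be the set of players $(i,c)$ for these rows $c$. Call a player *touched* if one of its variables precedes the cut.

*Case 1: some $o=(i,c)\in\Omega$ is untouched.* For each $j\ne i$ choose a set $Q_j\subseteq B_j$ of $r$ pairwise clashing cells. Set these cells to 1 and all other variables before the cut to 0. There are at least $t^{k-1}$ choices.

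Suppose that two choices have $Q_j\ne Q'_j$. Complete both in the same way. Set row $c$ of $x^i$ to 1 and all other remaining cells to 0, make $o$ a champion, and let it select the test $x^j=Q_j$. Then $F$ is 1 for the first choice and 0 for the second. So all the choices yield different subfunctions.

*Case 2: every player in $\Omega$ is touched.* Move the cut back to the last position at which some $o=(i,c)\in\Omega$ is untouched. A variable belongs to at most two players, so the set $\Omega'$ of members of $\Omega$ that are still touched has size at least $K/2-2$. Set all cells before the new cut to 0.

The match and address variables before the cut determine the partial parities of the players in $\Omega'$ by a linear map over $\mathbb F_2$. Its matrix has no zero row and has at most two ones in each column. The columns of a basis must between them have a one in every row. Hence the rank is at least $|\Omega'|/2\ge K/4-1$.

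Take two assignments with different partial parities for some $o'=(i,c')\in\Omega'$, and complete both in the same way. Let $x^i$ be the union of rows $c$ and $c'$, make $o$ a champion, and let it select the test for $o'$. Both players are eligible, so $F$ equals the parity of $o'$, and the two values differ. There are thus at least $2^{K/4-1}$ subfunctions. □

**Theorem 3.** *For every $0<\varepsilon<1/2$, given a reduced OBDD with $N$ nodes, it is NP-hard to distinguish the following cases:*

- *for some variable order, there is an equivalent OBDD with at most $N^{\varepsilon}$ nodes;*
- *for every variable order, every equivalent OBDD has at least $N^{1-\varepsilon}$ nodes.*

**Proof.** We reduce from Proposition 2. Fix a vertex $v_0$, apply Lemma 7 to $S=[K]\times\{v_0\}$, and output the reduced form of the resulting OBDD.

A pattern has at most $r+2$ ones in $S$, so $\ell\le K^{r+2}$. All cells of $S$ clash with each other, so Lemma 8 applies to this order with $t=K^{r-1}\le\binom{K/2}{r}$. For large $n$ this gives
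$$K^{(r-2)k}\le K^{(r-1)(k-1)}\le N\le K^{(r+3)k}.$$

Suppose that $\alpha(G)\ge n^{1-\delta}$. Take an independent set $\{v_1,\dots,v_K\}$ and let $S'=\{(c,v_c):c\in[K]\}$. No two cells of $S'$ clash, so a pattern has at most three ones in $S'$. Lemma 7 gives an OBDD with at most $K^{4k}\le N^{4/(r-2)}$ nodes.

Suppose that $\alpha(G)\le n^{\delta}$, and consider any order. Pairwise nonclashing cells have distinct, pairwise nonadjacent vertices. We may therefore apply Proposition 3 to the clash graph on each $B_i$, with $M=(\alpha(G)+1)^r$. Since $(2M)^r=O(n^{1/4})\le K$, each $B_i$ contains at least $(K/(2M))^r\ge K^{r-1}$ sets of $r$ pairwise clashing cells. By Lemma 8, every OBDD for $F$ has at least $K^{(r-2)k}\ge N^{(r-2)/(r+3)}$ nodes.

Taking $r=\lceil5/\varepsilon\rceil+2$ completes the proof. □

We finish with two consequences. The second concerns exact learning from membership and equivalence queries [4].

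**Corollary 1.** *Assume that $\mathrm P\ne\mathrm{NP}$.*

(a) *For decision trees, for ROBPs and for OBDDs, and for all constants $c,\delta>0$, no polynomial-time algorithm converts every representation of size $N$ into an equivalent one of size at most $m^cN^{1-\delta}$, where $m$ is the minimum size.*

(b) *Decision trees cannot be learned exactly in polynomial time from membership and equivalence queries with ROBPs as hypotheses. Nor can OBDDs be so learned with OBDDs of arbitrary orders as hypotheses, when the size of the target is measured in its best order.*

**Proof.** For (a), choose $\varepsilon<\min\{1/2,\delta/(c+1)\}$. The size of the output then separates the two cases of Theorem 1 or Theorem 3.

For (b), use the function produced by the reduction as the target. It has at most $K^k\le N^\varepsilon$ variables. Membership queries are answered by evaluation. An ROBP is compared with a tree by projecting it along each path of the tree and searching for a path to a wrongly labeled leaf. Two OBDDs, even with different orders, can be tested for equivalence in polynomial time [10]. A counterexample is then found by fixing one variable at a time.

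In the first case of either theorem, a polynomial-time learner finds an equivalent hypothesis within $N^{c\varepsilon}$ steps, where $c$ depends only on the learner. If $\varepsilon<1/(c+1)$, this is impossible in the second case. Simulating the learner for that many steps separates the cases. □

## 5. Conclusions

For decision trees, read-once branching programs and OBDDs, we have shown that it is NP-hard to tell a nearly incompressible representation from one that can be compressed to an arbitrarily small power of its size. None of the three admits a polynomial approximation of the minimum unless P = NP.

For quasi-polynomial time a gap remains between the size $m^{(\log m)^{1/6}}$ excluded by Theorem 2 and the attainable size $m^{O(\log m)}$. We have not optimized the exponent $1/6$. Is the latter bound essentially the best possible?

Theorems 1 and 3 use different functions. Is it also hard to distinguish functions with a small OBDD from functions with no small ROBP, with the same gap? Finally, the tournament makes our functions nonmonotone. Can a polynomial approximation be found when the given tree computes a monotone function?
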